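# Adaptive Wavelet Estimation by Sums of Term-by-Term and Block Rules: The Cost of Adaptation When p < 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimators in the Gaussian wavelet sequence model that are sums of $m$ terms, each a nonlinear function of one linear measurement of the data. Let $0<p<2$ and $\kappa=1/p-1/2$. For $m$ at least a fixed power of $n$, we show that the cost of adapting uniformly over the Besov bodies with smoothness in $[\alpha_0,\alpha_1]$, where $\kappa<\alpha_0<\alpha_1$, is of exact order
$$\max\Big\{1,\ \frac{(\log n)^{\kappa}}{(\log m)^{2(\alpha_0-\kappa)}}\Big\}^{2/(1+2\alpha_0)} .$$
Polynomially many terms therefore give the exact minimax rates if and only if $\alpha_0\ge 3\kappa/2$. In particular, a term-by-term rule in a redundant system removes the logarithmic factor in the risk bound of *BlockJS* for $1\le p<2$ and smoothness at least $1/p$. Under a polynomial bound on the second moment of the estimator, the same boundary $3\kappa/2$ holds for sums of polynomially many block rules of length $O(\log n)$ in arbitrary bases.

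**Keywords:** Adaptivity; Besov Space; Block Thresholding; Chebyshev Polynomial; Redundant System; Wavelet.

**AMS Subject Classification:** Primary 62G05, Secondary 62G20, 62C20.

## 1 Introduction

Term-by-term thresholding of wavelet coefficients, as in Donoho and Johnstone (1994), misses the minimax rate $n^{-2\alpha/(1+2\alpha)}$ over Besov classes by a logarithmic factor. The *BlockJS* estimator of Cai (1998) applies a James–Stein rule to blocks of length $\log n$ and removes this factor when $p\ge2$. For $1\le p<2$ and $\alpha\ge1/p$, its risk bound is
$$C\,n^{-2\alpha/(1+2\alpha)}(\log n)^{(2/p-1)/(1+2\alpha)} . \tag{1}$$
Cai attributes the loss at block length one to the term-by-term form of the rule. He also proposes two ways to go further: averaging over block origins, and using other shrinkage rules within blocks.

These proposals, like the translation-invariant de-noising of Coifman and Donoho (1995), produce a sum of many terms, each of which sees only a few linear measurements. We ask how far (1) can be improved by estimators of this form, when the measurements and the nonlinearities may be chosen freely.

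For terms that see one measurement each, we find the answer up to constants. Put $s=\alpha+1/2-1/p>0$. With $m$ terms, where $m$ is at least a fixed power of $n$, the logarithmic factor in (1) can be divided by $(\log m)^{4s/(1+2\alpha)}$, until it reaches one. No further gain is possible uniformly over an interval of values of $\alpha$.

For polynomial $m$, this removes the logarithm throughout the range of (1). It also reveals a boundary at $\alpha=\frac32(1/p-1/2)$, below which rate-optimal adaptation takes superpolynomially many terms. For estimators with polynomially bounded second moment, letting each term see a block of $\log n$ measurements does not move the boundary.

The closest earlier lower bounds are those of Cai (2008). He showed that separable rules in the wavelet basis cannot be rate adaptive, and he determined how many coefficients must be pooled. Those bounds restrict the number of empirical coefficients on which each estimated coefficient depends. Here each estimated coefficient may depend on all the data.

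For unrestricted estimators, Zhang (2005) proved exact adaptation for all $\alpha>1/p-1/2$. The boundary found here is thus due to the form of the estimator. Raphan and Simoncelli (2008) studied the optimization of scalar nonlinearities in redundant representations. Our term-by-term rules are also neural networks with one hidden layer. Width lower bounds for approximating radial functions by such networks are given by Eldan and Shamir (2016) and Safran, Eldan and Shamir (2019).

Several tools are borrowed. The construction uses rescaled versions of a sparsity statistic of Zhang (2005) and the Fourier sampling argument of Barron (1993). The lower bound reduces the estimator to a polynomial in one variable, as Nisan and Szegedy (1994) did for Boolean functions. It controls that polynomial by a trace norm, in the spirit of Razborov (2003). The risk at zero enters by a change of measure, as in Brown and Low (1996).

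Section 2 defines the estimators. Section 3 gives two risk inequalities for a normal mean. Section 4 describes the wavelet procedure, and Section 5 establishes its optimality. Block rules are treated in Section 6, and limitations in Section 7. All proofs are in Section 8.

## 2 Wavelet Coefficients and Sums of Rules

We work in the sequence form of the white noise model,
$$y_{jk}=\theta_{jk}+n^{-1/2}z_{jk},\qquad j\ge0,\quad k=1,\dots,2^j, \tag{2}$$
with $z_{jk}$ i.i.d. $N(0,1)$. Write $\theta_j$ for the vector of coefficients at level $j$, and $\|\cdot\|$ for the Euclidean norm. Put
$$\kappa=1/p-1/2,\qquad s=\alpha-\kappa .$$
For $0<p,q\le\infty$, the Besov body is
$$\Theta^\alpha_{p,q}(M)=\Big\{\theta:\ \big\|\,(2^{js}\|\theta_j\|_p)_{j\ge0}\,\big\|_q\le M\Big\}.$$
When $p,q,M$ are fixed, we write
$$R(\hat\theta,\alpha)=\sup_{\theta\in\Theta^\alpha_{p,q}(M)}E_\theta\|\hat\theta-\theta\|^2 .$$
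For $\alpha>\max(\kappa,0)$, the minimax risk is of order $n^{-2\alpha/(1+2\alpha)}$; see Donoho and Johnstone (1998) and Zhang (2005).

**Definition.** An *$(m,L)$-rule* is an estimator
$$\hat\theta=\sum_{i=1}^m\Phi_i\big(\langle u_{i1},y\rangle,\dots,\langle u_{iL},y\rangle\big), \tag{3}$$
where the vectors $u_{il}\in\ell_2$ and the Borel maps $\Phi_i:\mathbb R^L\to\ell_2$ are nonrandom. They may depend on $n$. So that expectations exist, each $\Phi_i$ is assumed to grow at most exponentially, with constants that are not restricted in any way. The same definition applies to estimators of a mean in $\mathbb R^N$.

An $(m,1)$-rule is called a *term-by-term rule*. Examples are the estimators $\sum_i\eta_i(\langle u_i,y\rangle)v_i$, with arbitrary analysis vectors $u_i$ and synthesis vectors $v_i$. *BlockJS* and its average over block origins are $(m,L)$-rules with $L\asymp\log n$ and $m$ polynomial in $n$.

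## 3 Risk Inequalities for a Normal Mean

Suppose we observe $x=\mu+z\in\mathbb R^N$, where $z$ is standard normal. Put
$$B_p(u)=\Big\{\mu:\ N^{-1}\sum_i|\mu_i|^p\le u\Big\}.$$
An adaptive estimator must discard a coordinate of moderate size when the other coordinates are pure noise, and keep it when enough of them carry signal. The two theorems below describe how quickly a sum of $m$ terms can switch between these behaviors. The switch takes an average signal energy of order $(\log m)^{-2}$ per coordinate.

### 3.1 A Gated Estimator

We first split each observation into bands according to its size. Let $\lambda_r=2^r$, and let $K\ge0$ be the least integer with $\lambda_K^2\ge16\log N$. With $\Delta(v)=(1-|v|)_+$, put $c_{-1}=0$ and
$$c_r(v)=\lambda_r\{\Delta(v/\lambda_r-1)-\Delta(v/\lambda_r+1)\},\qquad r\ge0 .$$
Thus $c_r(v)=v$ for $|v|\le\lambda_r$. The bands are
$$b_r=c_r-c_{r-1}\quad(0\le r\le K),\qquad b_{K+1}(v)=v-c_K(v),$$
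and they sum to the identity. The signal energy up to size $\lambda_r$ is measured by
$$S_r=\frac{\lambda_r^2}{N}\sum_{i=1}^N\big(a_r-e^{-x_i^2/(2\lambda_r^2)}\big),\qquad a_r=(1+\lambda_r^{-2})^{-1/2}.$$

Let $T_d$ be the Chebyshev polynomial of degree $d$. Define the gate $q_d$ by
$$q_d(v)=P_d(e^{-v}),\qquad P_d(w)=\frac{w\,(1-T_d(w))}{d^2(1-w)} .$$
Given an integer $D\ge1$, put $d_r=\min(2^{r^2},D)$ and
$$\delta_i^*(x)=x_i-\sum_{r=0}^Kq_{d_r}(S_r)\,b_r(x_i). \tag{4}$$

**Theorem 1** *Suppose $N\ge5D^5\lambda_K^4$.*

*(i) Let $0<p<2$, $0<\epsilon\le1/2$ and $\psi(u)=\min(u^\epsilon,u^{1-\epsilon})$. There is a constant $C=C(p,\epsilon)$ such that, for all $u>0$ and $\mu\in B_p(u)$,*
$$E_\mu\|\delta^*-\mu\|^2\le CN\Big\{\psi(u)+D^{-2}\,\psi\big(uD^2(\log N)^{1-p/2}\big)\Big\}+CD^4\log^3N . \tag{5}$$

*(ii) For every $n\ge2$ there is a term-by-term rule $\delta^\circ$ such that $E_\mu\|\delta^\circ-\delta^*\|^2\le2$ whenever $\|\mu\|\le n$. It has at most $CN^3e^{5D}\log^2(nN)$ terms, where $C$ is absolute.*

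### 3.2 A Lower Bound

**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<p<2$ and $\tau\ge1$, and let $\delta$ be an $(m,L)$-rule on $\mathbb R^N$. Suppose that*
$$D\ge\max\{1,\log(mN\tau)\},\qquad t_*=\frac{c_0}{\tau^2D^2},\qquad Nt_*\ge C_0D .$$
*Assume that one of the following holds:*

*(a) $L=1$;*

*(b) $D\ge L\log(8\tau^2)$, and $E_\mu\|\delta\|^2\le e^D(1+\|\mu\|^2)$ for all $\mu$.*

*If $E_0\|\delta\|^2\le Ne^{-4\tau^2}/100$, then for some $t\in[t_*,1]$,*
$$\sup_{\mu\in B_p(64t\tau^p)}E_\mu\|\delta-\mu\|^2>Nt\tau^2/800 . \tag{6}$$

The right side of (6) is a fixed fraction of the energy of $Nt$ spikes of height $\tau$.

## 4 The Wavelet Procedure

Choose integers $J$ and $D$. At level $j$, put $N=2^j$ and $x=n^{1/2}y_j$, and define
$$\hat\theta_j^*=\begin{cases}y_j & \text{if } j\le J \text{ and } N<5D^5\lambda_K^4,\\ n^{-1/2}\delta^\circ(x) & \text{if } j\le J\text{ and } N\ge5D^5\lambda_K^4,\\ 0&\text{if } j>J.\end{cases} \tag{7}$$
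This is a term-by-term rule. The proof of Theorem 1 shows that its scalar functions are the identity and shifted cosines. Its risk is expressed through
$$\Lambda_n(\alpha,H)=\max\Big\{1,\ \frac{(\log n)^\kappa}{H^{2(\alpha-\kappa)}}\Big\}^{2/(1+2\alpha)},\qquad H\ge1 .$$
This quantity is nonincreasing in $H$ and in $\alpha>\kappa$. The logarithmic factor in (1) is $\Lambda_n(\alpha,1)$.

Unless stated otherwise, we fix
$$0<p<2,\quad 0<q\le\infty,\quad M>0,\quad I=[\alpha_0,\alpha_1],\quad \kappa<\alpha_0<\alpha_1 . \tag{8}$$
Constants in the results of Sections 4–6 may depend on these quantities.

**Theorem 3** *Fix $a>0$, and let $2^J\le n^a$ and $1\le D\le(\log n)^a$. For all large $n$, the rule $\hat\theta^*$ has at most $n^{3a+1}e^{5D}$ terms. Moreover, for all $\alpha\in I$ and $\theta\in\Theta^\alpha_{p,q}(M)$,*
$$E_\theta\|\hat\theta^*-\theta\|^2\le Cn^{-2\alpha/(1+2\alpha)}\Lambda_n(\alpha,D)+\sum_{j>J}\|\theta_j\|^2 . \tag{9}$$

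**Corollary 1** *Take $J=\lfloor\log_2n\rfloor$ and $D=\lfloor\log n\rfloor$. Then $\hat\theta^*$ is a single term-by-term rule with polynomially many terms, and*
$$R(\hat\theta^*,\alpha)=O(n^{-2\alpha/(1+2\alpha)})$$
*for all $q$ and $M$, both when $p\ge2$, $\alpha>0$ and when $1\le p<2$, $\alpha\ge1/p$.*

## 5 Optimality of the Procedure

Define the cost of adaptation over $I$ by
$$\mathcal C_n(\hat\theta,I)=\sup_{\alpha\in I}\ n^{2\alpha/(1+2\alpha)}R(\hat\theta,\alpha).$$

**Theorem 4** *Assume (8). There are constants $A,c,C>0$ such that the following hold for all large $n$.*

*(i) If $m\ge n$, every $(m,1)$-rule satisfies $\mathcal C_n(\hat\theta,I)\ge c\,\Lambda_n(\alpha_0,\log m)$.*

*(ii) If $m\ge n^A$, some $(m,1)$-rule satisfies*
$$R(\hat\theta,\alpha)\le Cn^{-2\alpha/(1+2\alpha)}\Lambda_n(\alpha,\log m)\qquad\text{for all }\alpha\in I .$$

*Consequently, for $m\ge n^A$,*
$$\inf_{(m,1)\text{-rules}}\mathcal C_n(\hat\theta,I)\asymp\Lambda_n(\alpha_0,\log m). \tag{10}$$

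Part (i) also applies to each subinterval of $I$. The bound in (ii) therefore cannot be improved uniformly on any subinterval.

By (10), polynomially many terms give bounded cost if and only if $\alpha_0\ge3\kappa/2$. When $\alpha_0<3\kappa/2$, bounded cost is possible if and only if $\log m$ is at least of order
$$(\log n)^{\kappa/(2(\alpha_0-\kappa))}.$$
For example, when $p=1$ the boundary is $\alpha_0=3/4$. Adaptation down to $\alpha_0=5/8$ requires $\log m$ of order $\log^2n$, and that order suffices.

## 6 The Effect of Block Size

For block rules we assume that, for some fixed $b$,
$$E_\theta\|\hat\theta\|^2\le n^b(1+\|\theta\|^2)\qquad\text{for all }\theta\in\ell_2 . \tag{11}$$
This is a condition on the sum (3), so the individual terms may be arbitrarily large. It holds for *BlockJS*, for its average over block origins, and for (7) when $2^J$ is polynomial in $n$ and $D=O(\log n)$.

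**Theorem 5** *Assume (8) and fix $b$. There is $c>0$ such that, for all large $n$, every $(m,L)$-rule with $m\ge n$ that satisfies (11) has*
$$\mathcal C_n(\hat\theta,I)\ge c\,\Lambda_n(\alpha_0,\ \log m+L\log\log n).$$

For $m\ge n^A$ and under (11), blocks of length $O(\log m/\log\log n)$ thus give no gain in order over blocks of length one. For polynomial $m$, blocks of length $O(\log n)$ gain at most a power of $\log\log n$.

The obstruction remains if the constant in the risk bound may depend on $\alpha$ in an arbitrary way.

**Corollary 2** *Fix $0<p<2$, $q$ and $M$. Let $\hat\theta_n$ be $(m_n,L_n)$-rules with $m_n$ bounded by a power of $n$. Suppose that either $L_n=1$, or $L_n=O(\log n)$ and (11) holds. Then the set of $\alpha\in(\kappa,3\kappa/2)$ for which $R(\hat\theta_n,\alpha)=O(n^{-2\alpha/(1+2\alpha)})$ is of the first category. In particular, it contains no interval.*

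## 7 Discussion

The exponent in (10) has a simple reading. The difficult signals consist of spikes of height $\sqrt{\log n}$ in noise units. As a function of the density of the spikes, the response of an $m$-term rule behaves like a bounded polynomial of degree $\log m$. Such a polynomial changes fastest at an endpoint, on the relative scale $(\log m)^{-2}$. For polynomial $m$ the critical density is therefore $(\log n)^{-3}$. The condition $\alpha\ge3\kappa/2$ can be written as $\alpha\le3s$, with the same number three.

The results have the following limits.

- They concern global risk in the model (2). We do not claim that (7) has the pointwise adaptivity or the noise-free property of *BlockJS*.
- The rule (7) is obtained by random selection and has a large, though polynomial, number of terms in Corollary 1. It is not proposed for practice.
- We have no matching upper bound for $n\le m<n^A$.
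- For $L\asymp\log n$ the boundary is exact, but the cost below it is determined only up to a power of $\log\log n$.

## 8 Proofs

We use three classical inequalities; see DeVore and Lorentz (1993). Let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$. Then:

- (Markov) $|P'|\le d^2$ on $[-1,1]$.
- (Chebyshev) $|P(w)|\le T_d(|w|)\le\exp\big(d\sqrt{2(|w|-1)}\big)$ for real $w$ with $|w|\ge1$.
- (Bernstein) $|P|\le(1+\sqrt2)^d$ on the complex unit circle.

If $f$ is the Fourier transform of a finite complex measure, let $\|f\|_{\mathcal A}$ be the total variation of that measure. This norm is submultiplicative, dominates the supremum norm, and equals one for characteristic functions.

**Lemma 1** *We have $q_d(0)=1$ and $0\le q_d(v)\le\min\{1,2/(d^2v)\}$ for $v>0$. The function $q_d$ is $Cd^2$-Lipschitz on $[-d^{-2},\infty)$. As a function of $x$, $q_d(S_r)$ satisfies $\|q_d(S_r)\|_{\mathcal A}\le10^d$.*

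**Proof.** On $[-1,1]$ we have $0\le1-T_d(w)\le\min\{2,d^2(1-w)\}$, and $T_d'(1)=d^2$. Hence $P_d$ is a polynomial of degree $d$, bounded by one on $[-1,1]$, with $P_d(1)=1$. The first assertion follows, since $w/(1-w)\le1/v$ for $w=e^{-v}$.

If $v\ge-d^{-2}$, then $0<e^{-v}\le1+2d^{-2}$. On this range, the Markov and Chebyshev inequalities give $|P_d'|\le e^2d^2$. This proves the Lipschitz bound.

Finally,
$$e^{-S_r}=e^{\lambda_r^2(1-a_r)}\exp\Big\{\frac{\lambda_r^2}{N}\sum_i\big(e^{-x_i^2/(2\lambda_r^2)}-1\big)\Big\}.$$
The second factor is a compound Poisson characteristic function, and $\lambda_r^2(1-a_r)\le1/2$. So $\|e^{-S_r}\|_{\mathcal A}\le e^{1/2}$. By Bernstein's inequality and Cauchy's estimate, the absolute coefficients of $P_d$ sum to at most $(d+1)3^d\le6^d$. It remains to note that $6e^{1/2}<10$. ∎

**Proof of Theorem 1(i).** Each $b_r$ is 2-Lipschitz. For $r\ge1$ it vanishes on $[-\lambda_r/2,\lambda_r/2]$, and for $r\le K$ it satisfies $|b_r(v)|\le2\min(|v|,\lambda_r)$. We apply $b_r$ to vectors coordinatewise. A Gaussian integral gives
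$$\bar S_r:=E_\mu S_r=\frac{\lambda_r^2a_r}{N}\sum_i\big(1-e^{-\mu_i^2/(2\lambda_r^2+2)}\big)\asymp\frac1N\sum_i\min(\mu_i^2,\lambda_r^2)\le u\lambda_r^{2-p}, \tag{12}$$
with absolute constants.

*Fluctuation of the gates.* Put $Y=N/(\lambda_r^4D^4)$, so that $Y\ge5D$. The statistic $S_r$ is an average of $N$ independent variables with range $\lambda_r^2$, and $\bar S_r\ge0$. Hence $\operatorname{Var}S_r\le\lambda_r^4/N$, and Hoeffding's inequality gives $P(S_r<-d_r^{-2})\le e^{-2Y}$. By Lemma 1,
$$E\big(q_{d_r}(S_r)-q_{d_r}(\bar S_r)\big)^2\le C/Y+4\cdot100^De^{-2Y}\le C/Y .$$
Let $\bar\delta$ be (4) with $S_r$ replaced by $\bar S_r$. Since $\|b_r(x)\|^2\le4N\lambda_r^2$, Minkowski's inequality yields
$$E\|\delta^*-\bar\delta\|^2\le C\Big(\sum_{r\le K}D^2\lambda_r^3\Big)^2\le CD^4\log^3N . \tag{13}$$

Put $w_r=1-q_{d_r}(\bar S_r)\in[0,1]$ for $r\le K$, and $w_{K+1}=1$. Then
$$\bar\delta-\mu=\sum_{r=0}^{K+1}w_r\{b_r(x)-b_r(\mu)\}-\sum_{r=0}^K(1-w_r)b_r(\mu). \tag{14}$$
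Let $\vartheta,\vartheta'\in\{\epsilon,1-\epsilon\}$ be arbitrary. We use repeatedly that $\min(v,v')\le v^\vartheta v'^{\,1-\vartheta}$.

*The first sum in (14).* The fraction of indices with $|\mu_i|>\lambda_r/4$ is at most $\min\{1,u(4/\lambda_r)^p\}$. For the other indices and $r\ge1$, the difference $b_r(x_i)-b_r(\mu_i)$ vanishes unless $|z_i|>\lambda_r/4$. It is always bounded by $2|z_i|$. Thus
$$N^{-1}E\|b_r(x)-b_r(\mu)\|^2\le C(u\lambda_r^{-p})^\vartheta+Ce^{-\lambda_r^2/64},$$
and this also holds trivially for $r=0$. For $r\le K$, Lemma 1 and (12) give
$$w_r^2\le w_r^\vartheta\le C(4^{r^2}\lambda_r^2u)^\vartheta .$$
For $r=K+1$ we have $e^{-\lambda_r^2/64}\le1/N$. Take square roots and sum over $r$. Both resulting series converge, so the first sum has mean square at most $CNu^\vartheta+C$.

*The second sum in (14).* By (12), $\|b_r(\mu)\|^2\le CN\bar S_r$. Lemma 1 then gives
$$N^{-1}(1-w_r)^2\|b_r(\mu)\|^2\le C\min(\bar S_r,d_r^{-2})\le C(u\lambda_r^{2-p})^\vartheta4^{-r^2(1-\vartheta)}+CD^{-2}(uD^2\lambda_r^{2-p})^{\vartheta'} .$$
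Again sum the square roots. The first series converges. The second is geometric and is dominated by its last term, because $p<2$. So the second sum has squared norm at most
$$CN\big\{u^\vartheta+D^{-2}(uD^2\lambda_K^{2-p})^{\vartheta'}\big\}.$$
Minimizing over $\vartheta$ and $\vartheta'$, and using (13), proves (5). ∎

**Proof of Theorem 1(ii).** Since $\Delta$ is a characteristic function, $\|b_r\|_{\mathcal A}\le3\lambda_r$ for $r\le K$. Fix $i$ and put $f(x)=\delta_i^*(x)-x_i$. By Lemma 1,
$$\|f\|_{\mathcal A}\le W:=6\lambda_K10^D .$$
Hence $f(x)=\|f\|_{\mathcal A}\,E\cos(\langle\omega,x\rangle+\beta)$ for some random pair $(\omega,\beta)$. Let $f_k$ be the corresponding average over $k$ independent copies of this pair, and put
$$\rho(\mu)=\{E_\mu(f_k-f)^2\}^{1/2}.$$

For fixed $\mu$, the random variable $\rho(\mu)$ has mean at most $W/\sqrt k$. It changes by at most $2W/k$ when one copy is changed. The bounded differences inequality (McDiarmid, 1989) gives
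$$P\big\{\rho(\mu)>W(1+\sqrt{2v})/\sqrt k\big\}\le e^{-v}.$$
Also, $\rho^2$ is $4W^2$-Lipschitz, because $|f_k-f|\le2W$ and the total variation distance between $P_\mu$ and $P_{\mu'}$ is at most $\|\mu-\mu'\|$.

The ball $\|\mu\|\le n$ has a net of mesh $1/(4W^2N)$ with at most $(12nW^2N)^N$ points. Take $k=\lceil CW^2N^2\log(nWN)\rceil$. By the union bound, some realization has $\rho^2\le1/N$ on the net, and hence $\rho^2\le2/N$ on the ball.

Set $\delta_i^\circ=x_i+f_k$ for this realization, and do the same for every $i$. The number of terms is $N(k+1)$. This satisfies the stated bound, since $D\,100^D\le Ce^{5D}$. Note also that $|\delta_i^\circ-x_i|\le W$, which gives the assertion about (7) made after (11). ∎

The proof of Theorem 2 rests on a coupling. Put $\varrho=\tau^2/(\tau^2+1/2)$. Let $\gamma$ be the centered Gaussian law on $\mathbb R^{N-1}$ with independent coordinates of variance $(\tau^2+1/2)/2$.

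For $t\in[0,1]$, construct $(X,X')$ with both marginals equal to $\gamma$, independently across coordinates, as follows. With probability $t$ a coordinate is *active*, and then $X_i$ and $X_i'$ are independent. Otherwise they are jointly Gaussian with correlation $-\varrho$. Thus $X_i+X_i'$ has variance $\tau^2+1/2$ at active coordinates and $1/2$ at the others. Write $\mathbb E_t$ for expectation under this coupling.

**Lemma 2** *Let $Q\in L^2(\gamma\otimes\gamma)$ be a real kernel of rank at most $k$. Then $\mathbb E_tQ(X,X')$ is a polynomial in $t$ of degree less than $N$. On the complex disc $|t|\le1/(2\tau^2)$, its modulus is at most $\sqrt k\,\|Q\|_{L^2(\gamma\otimes\gamma)}$.*

**Proof.** Let $e,e'$ be unit vectors of $L^2(\gamma)$, with coefficients $e_\beta,e'_\beta$ in the orthonormal product Hermite basis. Mehler's formula, applied in each coordinate, gives
$$\mathbb E_t\,e(X)e'(X')=\sum_\beta e_\beta e'_\beta\,(-\varrho)^{|\beta|}(1-t)^{\#\{i:\beta_i>0\}} .$$
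On the disc we have $\varrho|1-t|\le1$, so the sum has modulus at most one. Apply this to each term of the singular value decomposition of $Q$. That decomposition holds almost surely, since the law of $(X,X')$ is absolutely continuous. The singular values sum to at most $\sqrt k\,\|Q\|_{L^2}$. ∎

**Proof of Theorem 2.** Suppose that (6) fails for every $t\in[t_*,1]$. All constants in this proof are absolute, and we take $c_0\le1/8$. Call a quantity *negligible* if it is bounded by $e^{CD-cNt_*}$. By taking $C_0$ large, we make each of the finitely many negligible terms below smaller than $1/100$.

*Step 1: the response to a spike.* Let $\pi_t$ denote the law of a vector with independent coordinates, each $N(0,\tau^2)$ with probability $t$ and zero otherwise. Let $U$ be $N(0,\tau^2)$ conditioned to lie in $[\tau,2\tau]$, and put $\zeta=EU/\tau\in[1,2]$.

For $w\in\mathbb R^{N-1}$, let $w[i,v]\in\mathbb R^N$ be obtained by inserting $v$ at position $i$. With $Z$ and $z$ independent standard normal variables in $\mathbb R$ and $\mathbb R^{N-1}$, define
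$$f(w)=\frac1{N\tau}\sum_{i=1}^NE\,\delta_i(w[i,U+Z]),\qquad h(w)=Ef(w+z/\sqrt2),\qquad g(w)=Ef(w+z).$$
Each of these is a sum of at most $Nm$ functions of $L$ linear forms.

The ball $\|\mu\|\le8\tau\sqrt N$ lies in $B_p(64\tau^p)$. The failure of (6) at $t=1$ gives $E_\mu\|\delta\|^2\le81N\tau^2$ on this ball. By Jensen's inequality,
$$Ef(\xi+z)^2\le81N\qquad\text{if }\|\xi\|\le5\tau\sqrt N . \tag{15}$$
Let $\xi\sim\pi_t$ in $\mathbb R^{N-1}$, and define
$$\Omega=\{\|\xi\|\le5\tau\sqrt N\},\qquad G(t)=E\,g(\xi)1_\Omega .$$
Gaussian concentration gives $P(\Omega^c)\le e^{-N/2}$.

For any $\mu$, the Cauchy–Schwarz inequality gives $|E_\mu\delta_i|\le e^{\|\mu\|^2/2}(E_0\delta_i^2)^{1/2}$. Apply this to $\mu=0[i,U]$ to obtain
$$|G(0)|\le\tau^{-1}e^{2\tau^2}(E_0\|\delta\|^2/N)^{1/2}\le1/10 . \tag{16}$$

Now let $t\ge t_*$, and put $\Omega_t=\Omega\cap\{\sum_i|\xi_i|^p\le8Nt\tau^p\}$. Since $Ee^{|Z|^p/4}\le e^{1/4}\sqrt2<2$, the exponential Markov inequality gives
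$$P(\Omega_t^c)\le e^{-N/2}+e^{-Nt}.$$
On $\Omega_t$, the vector $\xi[i,U]$ belongs to $B_p(64t\tau^p)$. Its unconditional law is that of $\mu\sim\pi_t$ given $\mu_i\in[\tau,2\tau]$, an event of probability at least $t/8$. Therefore
$$\big|E(g(\xi)-\zeta)1_{\Omega_t}\big|^2\le\frac{8}{Nt\tau^2}\int_{B_p(64t\tau^p)}E_\mu\|\delta-\mu\|^2\,d\pi_t(\mu)\le\frac1{100}.$$
By (15), $|g|\le9\sqrt N$ on $\Omega$. The contribution of $\Omega_t^c$ is thus negligible, and
$$|G(t)-\zeta|\le0.11\qquad(t_*\le t\le1). \tag{17}$$

*Step 2: extension to a disc.* Put $t_1=1/(4\tau^2)$. We claim that there is a real polynomial $\Psi$ such that
$$|\Psi-G|\le0.02\ \text{ on }[0,t_1],\qquad|\Psi(t)|\le e^{CD}\ \text{ for complex }|t|\le2t_1 . \tag{18}$$

Let $V=X+X'$. Given the active set, $V$ has the law of $\xi+z/\sqrt2$, where $\xi$ has independent $N(0,\tau^2)$ coordinates on that set and vanishes elsewhere. Adjoin $\xi$ to the coupling by drawing it from its conditional law given $V$ and the active set. Then $G(t)=\mathbb E_t\,h(V)1_\Omega$.

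*Case (a).* Let $\Omega'=\{\|X\|,\|X'\|\le2\tau\sqrt N\}$, so that $P(\Omega'^c)\le2e^{-N/2}$. Given $X$, $X'$ and the active set, $\xi$ has mean of norm at most $\|V\|$ and total variance at most $N/2$. On $\Omega'$, the conditional probability of $\Omega$ is therefore at least $1/2$. From (15) and Jensen's inequality,
$$\mathbb E_t\,h(V)^21_\Omega\le81N,\qquad\mathbb E_t\,h(V)^21_{\Omega'}\le162N\qquad(0\le t\le1). \tag{19}$$
By the Cauchy–Schwarz inequality, $G(t)-\mathbb E_t\,h(V)1_{\Omega'}$ is negligible.

Next we replace $h$ by a polynomial. With $\nu$ the law of $z/\sqrt2$,
$$h(v)=\int f(w)\,e^{2\langle v,w\rangle-\|v\|^2}\,d\nu(w).$$
The homogeneous parts in $v$ of the exponential are orthogonal in $L^2(\nu)$, and the part of degree $k$ has squared norm $(2\|v\|^2)^k/k!$. Also $\int f^2d\nu\le2^{N/2}\cdot81N$, by (15) at $\xi=0$.

Let $\tilde h$ be the Taylor polynomial of $h$ at zero of degree $k_0=\lceil240\tau^2N\rceil$. For $\|v\|\le4\tau\sqrt N$ and $k>k_0$, we have $(2\|v\|^2)^k/k!\le e^{-k}$. Hence $h-\tilde h$ is uniformly negligible on this ball.

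The polynomial $\tilde h$ is a sum of at most $Nm$ polynomials of degree at most $k_0$, each in one linear form. By the binomial theorem, the kernel $\tilde h(X+X')$ has rank at most $Nm(k_0+1)$. The indicator of $\Omega'$ is a function of $X$ times a function of $X'$. So the kernel
$$Q=\tilde h(X+X')1_{\Omega'}$$
satisfies the same rank bound, which is at most $e^{CD}$. By (19) at $t=1$, we have $\|Q\|_{L^2}\le\sqrt{162N}+1$. Lemma 2 shows that $\Psi(t)=\mathbb E_tQ$ satisfies (18).

*Case (b).* The moment assumption gives $Ef(\xi+z)^2\le e^{CD}$ under every $\pi_t$. Thus $\Psi(t)=\mathbb E_t\,h(V)$ differs negligibly from $G(t)$.

Let $h=\sum_kh_k$ be the decomposition of $h$ by Hermite degree, in $L^2$ of the isotropic Gaussian law with variance $\tau^2+1/2$. Convolution with $\nu$ maps the monic Hermite polynomials for variance $\tau^2+1$ to those for variance $\tau^2+1/2$. Consequently
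$$\|h_k\|_{L^2}\le e^{CD}\Big(\frac{\tau^2+1/2}{\tau^2+1}\Big)^{k/2}\le e^{CD}\Big(1-\frac1{8\tau^2}\Big)^k .$$

Each $h_k$ is a sum of at most $Nm$ polynomials of degree at most $k$ in $L$ linear forms. The kernel $h_k(X+X')$ therefore has rank at most $Nm\binom{k+L}{L}$. For $t\in[0,1]$, the law of $V$ has a bounded density with respect to its law at $t=1$. Hence $\Psi(t)=\sum_k\mathbb E_th_k(V)$. By Lemma 2, this series converges uniformly on the disc, and there
$$|\Psi(t)|\le e^{CD}\sqrt{Nm}\sum_{k\ge0}\binom{k+L}{L}\Big(1-\frac1{8\tau^2}\Big)^k=e^{CD}\sqrt{Nm}\,(8\tau^2)^{L+1}\le e^{C'D}.$$
This proves (18) in both cases.

*Step 3: the endpoint.* By (18) and Cauchy's estimate, the Taylor polynomial $P$ of $\Psi$ of some degree $k\le C_1D$ is within $0.01$ of $\Psi$ on $[0,t_1]$. The constant $C_1$ does not depend on $c_0$. From (16) and (17),
$$|P(0)|\le1/5,\qquad|P-\zeta|\le1/5\ \text{ on }[t_*,t_1].$$
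Since $t_*\le t_1/2$, Chebyshev's inequality gives
$$\frac45\le|P(0)-\zeta|\le\frac15\,T_k\Big(\frac{t_1+t_*}{t_1-t_*}\Big)\le\frac15\,T_k\Big(1+\frac{16c_0}{D^2}\Big)\le\frac15\,e^{C_1\sqrt{32c_0}} .$$
This is false when $c_0$ is small enough. ∎

**Proof of Theorem 3.** The number of terms follows from Theorem 1(ii). For large $n$, the vector $\mu=n^{1/2}\theta_j$ satisfies $\|\mu\|\le M\sqrt n\le n$, so the approximation in that result applies.

The levels left unchanged in (7) have $2^j\le(\log n)^C$. These levels, the last term of (5), and the errors $\delta^\circ-\delta^*$ together contribute at most $(\log n)^C/n$ to the risk.

Put $\beta=p(\alpha+1/2)$ and $N_*=(M^2n)^{1/(1+2\alpha)}$. Then $\beta>1$, and $\mu\in B_p\big((N_*/2^j)^\beta\big)$. Choose $\epsilon$ so that $\epsilon\beta<1<(1-\epsilon)\beta$ for all $\alpha\in I$. Splitting the sum at $2^j=Y$ shows that
$$\sum_{j\ge0}2^j\,\psi\big((Y/2^j)^\beta\big)\le CY\qquad\text{for all }Y>0,$$
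uniformly in $\alpha\in I$.

Apply this to both main terms of (5), using $\log N\le a\log n$. Their total contribution is at most
$$\frac{CN_*}{n}\Big\{1+D^{-2}\big(D^2(\log n)^{1-p/2}\big)^{1/\beta}\Big\}=\frac{CN_*}{n}\Big\{1+\Big(\frac{(\log n)^\kappa}{D^{2s}}\Big)^{2/(1+2\alpha)}\Big\}.$$
This proves (9). ∎

**Proof of Corollary 1.** Suppose $1\le p<2$ and $\alpha\ge1/p$. Then $s\ge1/2\ge\kappa$. Hence $\Lambda_n(\alpha,D)=O(1)$, and the last term of (9) is $O(1/n)$.

If $p\ge2$, that last term is $O(n^{-2\alpha})$. Moreover, $\Theta^\alpha_{p,q}(M)\subset\Theta^\alpha_{p',q}(M)$ for every $p'<2$. Apply Theorem 3 with $p'$ so close to 2 that $\alpha>\frac32(1/p'-1/2)$. ∎

**Proof of Theorem 4(ii).** Put $s_0=\alpha_0-\kappa$ and $a=(1+\kappa)/s_0$. Take
$$J=\lfloor a\log_2n\rfloor,\qquad D=\big\lfloor\min\{(\log m)/10,\ (\log n)^a\}\big\rfloor .$$
If $m\ge n^{6a+2}$, the rule (7) has at most $m$ terms. The last term of (9) is $O(n^{-2})$.

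Since $2as_0\ge\kappa$, we have $\Lambda_n(\alpha,(\log n)^a)=1$ on $I$. Hence $\Lambda_n(\alpha,D)\le C\Lambda_n(\alpha,\log m)$, and Theorem 3 completes the proof. ∎

**Proof of Theorems 4(i) and 5.** Put $H=\log m$ for Theorem 4, and $H=\log m+L\log\log n$ for Theorem 5. Write $\Lambda=\Lambda_n(\alpha_0,H)$. We use only signals supported on a single level.

If $\Lambda=1$, the result is the usual minimax lower bound. It follows by placing independent signs $\pm n^{-1/2}$ on a level with $2^j\asymp n^{1/(1+2\alpha_0)}$.

Assume then that $\Lambda>1$, so that $H$ is bounded by a power of $\log n$. Suppose that $\mathcal C_n(\hat\theta,I)\le\eta\Lambda$ with $\eta\le1$. We show that $\eta$ is bounded below.

Fix $c_1>0$ with
$$4c_1<\frac1{1+2\alpha_0}-\frac1{1+2\alpha_1},$$
and put $\tau^2=c_1\log n$. Let $N=2^j$ be the largest power of two such that
$$64^{1/p}\,\tau N^{\alpha_0+1/2}\le M\sqrt n . \tag{20}$$
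Then $n\asymp\tau^2N^{1+2\alpha_0}$.

Consider signals supported on level $j$, and put $\mu=n^{1/2}\theta_j$ and $x=n^{1/2}y_j$. Let $\delta(x)$ be the conditional expectation of $n^{1/2}\hat\theta_j$ given $x$. The other levels are pure noise, so $\delta$ does not depend on $\mu$ and is an $(m,L)$-rule on $\mathbb R^N$. By Jensen's inequality, its risk is at most $n$ times that of $\hat\theta$.

Since zero belongs to $\Theta^{\alpha_1}_{p,q}(M)$, for large $n$ we have
$$E_0\|\delta\|^2\le\Lambda\,n^{1/(1+2\alpha_1)}\le Ne^{-4\tau^2}/100 .$$
Take $D=C_2H$ with $C_2$ a large constant. Then $1/t_*\asymp H^2\log n$ is bounded by a power of $\log n$. All hypotheses of Theorem 2 hold for large $n$, with (11) supplying the moment bound in case (b).

Let $t\in[t_*,1]$ satisfy (6), and define
$$\alpha=\alpha_0+\frac{\log(1/t)}{p\log N},\qquad s=\alpha-\kappa .$$
Then $\alpha-\alpha_0=O(\log\log n/\log n)$, so $\alpha\in I$ for large $n$. By (20), every $\mu\in B_p(64t\tau^p)$ corresponds to a signal in $\Theta^\alpha_{p,q}(M)$. Thus (6) gives
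$$\frac1{800}<\eta\Lambda\,\frac{n^{1/(1+2\alpha)}}{Nt\tau^2}. \tag{21}$$

Since $n\asymp\tau^2t^{2/p}N^{1+2\alpha}$ and $t\ge t_*$,
$$\frac{n^{1/(1+2\alpha)}}{Nt\tau^2}\le C\big(\tau^{-2\alpha}t^{-s}\big)^{2/(1+2\alpha)}\le C\Big(\frac{H^{2s}}{(\log n)^\kappa}\Big)^{2/(1+2\alpha)}\le\frac C\Lambda .$$
In the last step we replaced $\alpha$ by $\alpha_0$. This changes the logarithm of the expression by $O((\log\log n)^2/\log n)$. Now (21) gives $\eta\ge c$. ∎

**Proof of Corollary 2.** By adding zero terms, we may assume $m_n\ge n$. Let $R_n^\circ(\alpha)$ be the maximum risk of $\hat\theta_n$ over the signals in $\Theta^\alpha_{p,q}(M)$ that are supported on one level.

If such a signal $\theta$ lies on level $j$, then $2^{j(\alpha-\alpha')}\theta\in\Theta^{\alpha'}_{p,q}(M)$. The risk is lower semicontinuous in $\theta_j$, by Fatou's lemma. Hence $R_n^\circ$ is lower semicontinuous in $\alpha$, and the sets
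$$F_k=\big\{\alpha\in(\kappa,3\kappa/2):\ R_n^\circ(\alpha)\le k\,n^{-2\alpha/(1+2\alpha)}\text{ for all }n\ge k\big\}$$
are relatively closed. Their union contains the set in the statement.

Suppose that some $F_k$ contains an interval $[\alpha_0,\alpha_1]$. The preceding proof used only single-level signals, so it gives $k\ge c\,\Lambda_n(\alpha_0,H)$ for all large $n$, with $H=O(\log n\log\log n)$. The right side tends to infinity, because $2(\alpha_0-\kappa)<\kappa$. Hence every $F_k$ is nowhere dense. ∎
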